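# Zero-Sum Mean-Field Type Games with Non-Quadratic Utilities: Optimality Conditions and Finite-Population Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time zero-sum mean-field type games with linear dynamics, common noise and a discounted infinite horizon are considered. For quadratic utilities, Carmona, Hamidouche, Laurière and Tan derived a closed-loop saddle point from stabilizing solutions of Riccati equations. Here the utility is any function of the conditional law of the state and the actions whose curvature lies between those of two quadratic utilities. It is shown that all such games have a regular closed-loop solution if and only if the two quadratic games satisfy the Riccati condition and their Riccati solutions are ordered. No smallness, convexity in the state, or stability of the uncontrolled system is assumed. When that system is stable, every open-loop saddle point is identified with the closed-loop outcome. Finally, the values of the $N$-agent games are shown to converge at a rate which is optimal in every dimension $d$, and equals $N^{-2/(d+2)}$ for $d\ge3$.

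**Keywords.** Mean field type games, zero-sum games, Riccati equations, mean field limit.

## 1. Introduction

In a zero-sum mean-field type game, two decision makers with opposite objectives act on a large population of agents. Such games describe competition between coalitions and the robust control of large systems. The state of the game is a probability measure, and saddle points in pure feedback strategies are known mainly for linear-quadratic (LQ) models.

Carmona, Hamidouche, Laurière and Tan [1] treat the discounted LQ model in discrete time with common noise. Their main closed-loop result [1, §5.5] says that stabilizing solutions of two algebraic Riccati equations, subject to sign conditions, give a saddle point among linear feedbacks. They relate it to open-loop equilibria when the system matrices are square and invertible. In continuous time, the LQ theory includes Riccati characterizations of saddle points [2, 3], solvability under uniform convexity-concavity [4, 5], and iterative solvers [6]. All of these results require a quadratic utility.

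Less is known outside the LQ class. Cosso and Pham [7] study the values of McKean–Vlasov games by dynamic programming. Lambrecht and Laurière [8] obtain stationary equilibria in randomized policies on compact spaces. Without mean-field interactions, there are local results on Isaacs equations [9, 10] and global results under convexity-concavity in separately controlled states [11]. The closest non-quadratic result known to us is that of Hajar, Ghane and Hassibi [12], on $H_\infty$ control of linear systems with convex costs. Their criterion is a nonlinear functional equation, which their synthesis satisfies by deriving one cost from the other two.

We prove that the Riccati condition of [1] controls a whole class of non-quadratic games. Fix two quadratic utilities $c^-$ and $c^+$. Consider every utility $c$, depending on the full conditional law of the state and the actions, for which $c-c^-$ and $c^+-c$ are convex as functions of random variables. Our main result (Theorems 11 and 12) is the equivalence of three statements:

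- the condition of [1] holds for $c^-$ and $c^+$, with ordered Riccati solutions;
- it holds for every quadratic utility on the segment from $c^-$ to $c^+$;
- for every such $c$, the game has a regular solution.

The solution gives pure Lipschitz feedbacks which form a saddle point against all admissible adapted deviations. The case $c^-=c^+$ contains the theorem of [1]. The statement resembles Kalman's conjecture, which would deduce stability for all slope-restricted nonlinearities from stability for the linear ones. That conjecture is false [13], but its analogue for these games is true.

We also remove the invertibility assumptions from the comparison of open-loop and closed-loop equilibria (Theorem 15). In addition, we determine the worst-case rate of convergence of the $N$-agent games (Theorem 17 and Proposition 18). Optimal rates for one controller in continuous time, under different regularity assumptions, are studied in [14, 15].

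Forward-backward systems are often solved by showing that the pairing of state and adjoint increments is monotone [16]. We replace that pairing by an indefinite quadratic form built from the two extreme Riccati solutions. Forms attached to two Lagrangian subspaces come from the theory of invariant cones [17], and are related to Bougerol's contraction of Riccati maps [18]. Trapping an unknown between two Riccati-type solutions appears in [4] for LQ games and in [19] for scalar forward-backward equations. The new step is Proposition 6, which shows that the form is strictly dissipated along the nonlinear system of a two-player game.

Sections 2 and 3 describe the model. Section 4 proves the stability of the equilibrium system, and Section 5 constructs the closed-loop saddle point. Section 6 compares the two information structures. Section 7 treats finite populations, and Section 8 concludes.

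## 2. Model and Problem Formulation

Fix $\gamma\in(0,1)$ and centered laws $\nu^0,\nu^1\in\mathcal P_2(\mathbb R^d)$. States lie in $\mathbb R^d$ and the actions of player $j$ lie in $\mathbb R^{\ell_j}$. Put
$$n=d+\ell_1+\ell_2,\qquad F=[A\ \,B_1\ \,B_2],\qquad \bar F=[\bar A\ \,\bar B_1\ \,\bar B_2].$$
The instantaneous utility is a function $c:\mathcal P_2(\mathbb R^n)\to\mathbb R$. Player 1 minimizes and player 2 maximizes.

### 2.1. $N$-agent problem

Write $\zeta^i_t=(x^i_t,u^i_{1,t},u^i_{2,t})$ for the state and actions of agent $i$, and $\bar\zeta_t$ for their average over $i$. The dynamics and the utility are
$$x^i_{t+1}=F\zeta^i_t+\bar F\bar\zeta_t+\epsilon^0_{t+1}+\epsilon^i_{t+1},\qquad J^N=\mathbb E\sum_{t\ge0}\gamma^t c\Big(\frac1N\sum_{i=1}^N\delta_{\zeta^i_t}\Big).$$
The noises are independent, with $\epsilon^0_t\sim\nu^0$ and $\epsilon^i_t\sim\nu^1$ for $i\ge1$.

### 2.2. Mean-field problem

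Let $\bar\zeta_t$ and $\mathcal L(\zeta_t)$ be the mean and the law of $\zeta_t=(x_t,u_{1,t},u_{2,t})$ given the common noise. Then
$$x_{t+1}=F\zeta_t+\bar F\bar\zeta_t+\epsilon^0_{t+1}+\epsilon^1_{t+1},\qquad J=\mathbb E\sum_{t\ge0}\gamma^t c(\mathcal L(\zeta_t)).$$

### 2.3. Sectors of utilities

A bold letter denotes a pair of matrices $\mathbf M=(M,\tilde M)$, acting on random vectors by
$$\mathbf M\xi=M(\xi-\bar\xi)+\tilde M\bar\xi .$$
Products, inverses, transposes and the order $\preceq$ are taken componentwise. A square pair is *stable* if both components have spectral radius less than one. We put $\mathbf F=(F,F+\bar F)$ and $\mathbf M[\xi]=\langle\xi,\mathbf M\xi\rangle$. The inner product and the norm $\|\cdot\|$ are those of $L^2$. The utility of [1] is $\mathbf M[\cdot]$ with
$$M=\operatorname{diag}(Q,R_1,-R_2),\qquad \tilde M=\operatorname{diag}(Q+\bar Q,R_1+\bar R_1,-R_2-\bar R_2).$$

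Let $H=L^2([0,1];\mathbb R^k)$, with $k$ given by the context. We identify a function on $\mathcal P_2(\mathbb R^k)$ with a law-invariant function on $H$.

**Definition 1.** For symmetric $\mathbf M^-\preceq\mathbf M^+$, the *sector* $\mathcal S(\mathbf M^-,\mathbf M^+)$ consists of the continuous law-invariant functions $f$ on $H$ such that $f-\mathbf M^-[\cdot]$ and $\mathbf M^+[\cdot]-f$ are convex. We write $\mathcal S_L=\mathcal S(-L\mathbf I,L\mathbf I)$ and
$$|f|_*=\sup_{X\in H}\frac{|f(X)|}{1+\|X\|^2}.$$

Throughout, $\mathbf M^-\preceq\mathbf M^+$ are fixed and $c\in\mathcal S(\mathbf M^-,\mathbf M^+)$. The matrices may be indefinite and may contain cross terms.

## 3. Probabilistic setup

Both problems are set on a product probability space $\Omega=\Omega^0\times\Omega^1$, with filtration $\mathcal F_t=\mathcal F^0_t\otimes\mathcal F^1_t$. Each factor filtration is generated by an initial $\sigma$-field and by the noises on that factor up to time $t$. The noises are independent of $\mathcal F_0$. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

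- In the *mean-field model*, $\Omega^j$ carries $(\epsilon^j_t)_{t\geq 1}$ for $j=0,1$, and $\epsilon_t=\epsilon^0_t+\epsilon^1_t$. The $\sigma$-field $\mathcal F^1_0$ is generated by a uniform variable, so $H=L^2(\mathcal F^1_0)$.
- In the *$N$-agent model*, $\Omega^0$ carries all the noises. The factor $\Omega^1=\{1,\dots,N\}$ has the uniform measure and its full $\sigma$-field at all times, and $\epsilon_t(\cdot,i)=\epsilon^0_t+\epsilon^i_t$. Here $H$ means $L^2(\Omega^1)$, viewed as a space of step functions on $[0,1]$, and Definition 1 is read on this space.

In both models, $\bar\xi$ and $\mathcal L(\xi)$ are the mean and the law of $\xi(\omega^0,\cdot)$. Bold operators preserve $\mathcal F_t$-measurability. We extend a function $f$ in a sector to $L^2(\Omega)$ by $f(\xi)=\mathbb E f(\mathcal L(\xi))$. Both problems then read
$$x_{t+1}=\mathbf F\zeta_t+\epsilon_{t+1},\qquad J(\zeta)=\sum_{t\ge0}\gamma^tc(\zeta_t),\qquad x_0\in L^2(\mathcal F_0).\tag{1}$$

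Unless stated otherwise, Sections 3–6 apply to both models. Constants $C$ depend only on the dimensions, $\gamma$, $\mathbf F$, $\mathbf M^\pm$, $\nu^0$, $\nu^1$ and a bound on $|c|_*$. In particular they do not depend on $N$.

Inequality (3) below is a form of the Baillon–Haddad inequality [20].

**Lemma 2.** *Let $f$ be a continuous function on a Hilbert space, and let $\mathbf M^\pm$ be bounded symmetric operators. Then $f-\mathbf M^-[\cdot]$ and $\mathbf M^+[\cdot]-f$ are convex if and only if, for each $\zeta$, there is a vector $Df(\zeta)$ with*
$$\mathbf M^-[\xi]\le f(\zeta+\xi)-f(\zeta)-2\langle Df(\zeta),\xi\rangle\le\mathbf M^+[\xi]\quad\text{for all }\xi.\tag{2}$$
*In that case $Df$ is Lipschitz with constant $L=\max\|\mathbf M^\pm\|$. Moreover, whenever $\zeta'-\zeta=\alpha+\beta$,*
$$\langle Df(\zeta')-Df(\zeta),\alpha-\beta\rangle\ge\mathbf M^-[\alpha]-\mathbf M^+[\beta].\tag{3}$$

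*Proof.* Subgradients of the two convex functions give the two bounds in (2), a priori with different vectors. Letting $\xi\to0$ along rays shows that the vectors agree. Conversely, (2) gives each of the two functions a supporting affine function at every point, so both are convex.

To prove (3), bound $f$ from below at $\zeta+\alpha$ and $\zeta'-\alpha$, using (2) at $\zeta$ and $\zeta'$ respectively. These points equal $\zeta'-\beta$ and $\zeta+\beta$. Bound $f$ from above there, using (2) at $\zeta'$ and $\zeta$. Adding the two comparisons gives (3).

Finally, take $\alpha=\frac12(\zeta'-\zeta-e)$ and $\beta=\frac12(\zeta'-\zeta+e)$, with $\|e\|=\|\zeta'-\zeta\|$. Then (3) gives $\langle Df(\zeta')-Df(\zeta),e\rangle\le L\|\zeta'-\zeta\|^2$. ∎

Thus $Df$ denotes *one half* of the gradient. By (2), a function $f\in\mathcal S_L$ satisfies $|f|_*<\infty$ and $2\|Df(0)\|\le3|f|_*+L$.

The next lemma is a variant of the structure theorem for Lions derivatives; see [21, Chapter 5].

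**Lemma 3.** *Let $\Phi:H\to H$ be $L$-Lipschitz, where the target consists of $\mathbb R^m$-valued variables. Suppose that $\Phi(X\circ\tau)=\Phi(X)\circ\tau$ for every invertible measure-preserving map $\tau$. Then $\Phi(X)=\varphi(X,\mathcal L(X))$ for a Borel function $\varphi$ which is $\sqrt mL$-Lipschitz in its first argument.*

*Proof.* Let $\pi$ be the law of $(X,\Phi(X))$, and let $(z,v)\ne(z',v')$ lie in its support. Choose disjoint sets of equal positive measure on which $(X,\Phi(X))$ is arbitrarily close to these two points. Let $\tau$ exchange the sets and fix their complement. The inequality $\|\Phi(X)\circ\tau-\Phi(X)\|\le L\|X\circ\tau-X\|$ gives, in the limit, $|v-v'|\le L|z-z'|$.

We use the standard identity $W_2(\mathcal L(X),\mathcal L(X'))=\inf_\tau\|X\circ\tau-X'\|$; see [21, Lemma 5.23]. It shows that $\pi=\pi_\mu$ depends only on $\mu=\mathcal L(X)$, and continuously so. Define, for each coordinate $j$,
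$$\varphi^j(z,\mu)=\inf\{v^j+L|z-z'|:(z',v)\in\operatorname{supp}\pi_\mu\}.$$
This function is $L$-Lipschitz in $z$ and upper semicontinuous in $\mu$, hence Borel. It satisfies $\varphi(z,\mu)=v$ on the support of $\pi_\mu$. ∎

Lemma 3 applies in particular to $Df$ for $f$ in a sector, and we write $Df(X)=\partial f(X,\mathcal L(X))$. We extend every such map to $L^2(\Omega)$ by $\Phi(\xi)=\varphi(\xi,\mathcal L(\xi))$. The extension preserves $\mathcal F_t$-measurability.

An inequality such as (2) is now a statement about the joint law of the variables in it. Applying it for fixed $\omega^0$ and integrating transfers it from $H$ to $L^2(\Omega)$. We use this transfer without further comment.

For a function $G$ of the state which lies in some sector, define
$$h_G(\zeta)=c(\zeta)+\gamma G(\mathbf F\zeta+\epsilon_1),\qquad\zeta\in H.$$
This function is law-invariant. By independence of the noises, for every $\zeta\in L^2(\mathcal F_t)$,
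$$\begin{aligned}h_G(\zeta)&=c(\zeta)+\gamma G(\mathbf F\zeta+\epsilon_{t+1}),\\ Dh_G(\zeta)&=Dc(\zeta)+\gamma\mathbf F^\top\mathbb E_t\,DG(\mathbf F\zeta+\epsilon_{t+1}).\end{aligned}\tag{4}$$

## 4. Open-loop information structure

### 4.1. Admissible controls and equilibrium condition

Let $\ell^2_\gamma$ be the space of adapted processes with $\sum_t\gamma^t\|\xi_t\|^2<\infty$. As in [1], a process $\zeta$ satisfying (1) is *admissible* if it belongs to $\ell^2_\gamma$.

For any adapted square-integrable sequence $(\zeta_t,p_t)$, with $p_t$ valued in $\mathbb R^d$, define the *residuals*
$$\begin{aligned}e_{t+1}&=x_{t+1}-\mathbf F\zeta_t-\epsilon_{t+1},\\ r_t&=(p_t,0,0)-Dc(\zeta_t)-\gamma\mathbf F^\top\mathbb E_tp_{t+1}.\end{aligned}\tag{5}$$
The Pontryagin *equilibrium system* consists of the equations $e\equiv0$ and $r\equiv0$.

A *variation* is an adapted square-integrable sequence $\xi_t=(y_t,w_{1,t},w_{2,t})$ with $y_{t+1}=\mathbf F\xi_t$. Pairing $r_t$ with $\xi_t$ and summing gives
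$$\langle p_0,y_0\rangle=\sum_{t<k}\gamma^t\langle Dc(\zeta_t)+r_t,\xi_t\rangle+\gamma^k\langle p_k,y_k\rangle.\tag{6}$$

### 4.2. Algebraic Riccati equations

Let $\mathbf H$ be symmetric, with blocks indexed by $x$ and $u=(u_1,u_2)$. Suppose that its diagonal blocks for $u_1$ and $u_2$ satisfy $\mathbf H_{11}\succ0$ and $\mathbf H_{22}\prec0$. Then $\mathbf H_{uu}$ is invertible, and we put
$$\mathbf K=\begin{pmatrix}\mathbf K_1\\ \mathbf K_2\end{pmatrix}=-\mathbf H_{uu}^{-1}\mathbf H_{ux},\qquad\mathbf Z=\begin{pmatrix}\mathbf I\\ \mathbf K\end{pmatrix},\qquad S(\mathbf H)=\mathbf Z^\top\mathbf H\mathbf Z .$$
The Schur complement $S(\mathbf H)$ gives the saddle value of the quadratic form:
$$\mathbf H[(x,\mathbf K_1x,u_2)]\le S(\mathbf H)[x]\le\mathbf H[(x,u_1,\mathbf K_2x)].\tag{7}$$

**Definition 4.** A symmetric pair $\mathbf M$ satisfies the *Riccati condition* if there is a symmetric $\mathbf P$ such that, with $\mathbf H=\mathbf M+\gamma\mathbf F^\top\mathbf P\mathbf F$ and $\mathbf A=\mathbf F\mathbf Z$,
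$$\mathbf H_{11}\succ0,\qquad\mathbf H_{22}\prec0,\qquad\mathbf P=S(\mathbf H),\qquad\sqrt\gamma\,\mathbf A\text{ is stable}.\tag{8}$$

For the utility of [1], the two components of $\mathbf P=S(\mathbf H)$ are the equations (ARE-y) and (ARE-z) of that paper. Condition (8) is the hypothesis of [1, §5.5], since stability of $\sqrt\gamma\mathbf A$ means admissibility from every initial state.

**Lemma 5.** *The set of pairs satisfying the Riccati condition is open. On this set $\mathbf P=\mathbf P(\mathbf M)$ is unique and smooth. Its derivative in the direction $\mathbf E$ is $\sum_{t\ge0}\gamma^t(\mathbf Z\mathbf A^t)^\top\mathbf E\,\mathbf Z\mathbf A^t$.*

*Proof.* We have $\mathbf Z^\top\mathbf H=(\mathbf P,0)$. Hence two solutions satisfy
$$\mathbf P-\mathbf P'=\mathbf Z^\top(\mathbf H-\mathbf H')\mathbf Z'=\gamma\mathbf A^\top(\mathbf P-\mathbf P')\mathbf A',$$
and iterating gives $\mathbf P=\mathbf P'$.

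The derivative of $S$ at $\mathbf H$ is $\mathbf E\mapsto\mathbf Z^\top\mathbf E\mathbf Z$. The map $\mathbf Y\mapsto\mathbf Y-\gamma\mathbf A^\top\mathbf Y\mathbf A$ is invertible by stability. The implicit function theorem gives the remaining claims, because the sign and stability conditions are open. ∎

**Assumption 1.** Both $\mathbf M^-$ and $\mathbf M^+$ satisfy the Riccati condition, and the solutions $\mathbf P^\pm=\mathbf P(\mathbf M^\pm)$ satisfy $\mathbf P^-\preceq\mathbf P^+$.

Under this assumption we put $\mathcal V=\mathcal S(\mathbf P^-,\mathbf P^+)$. This set is nonempty, convex and complete for $|\cdot|_*$.

### 4.3. Stability of the equilibrium system

Fix a horizon $k\ge1$ and a terminal function $G\in\mathcal V$. Consider adapted square-integrable sequences $(\zeta_t)_{t<k}$, $x_k$, $(p_t)_{t\le k}$. Their residuals are given by (5) for $t<k$, and by $r_k=p_k-DG(x_k)$. The prefix $\delta$ denotes the difference between two such sequences.

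**Proposition 6.** *Under Assumption 1, there are $\gamma_1\in(\gamma,1)$ and $C$, depending only on $\gamma,\mathbf F,\mathbf M^\pm$, such that for all $\rho\in[\gamma,\gamma_1]$,*
$$\sum_{t<k}\rho^t\|\delta\zeta_t\|^2+\rho^k\|\delta x_k\|^2\le C\Big(\|\delta x_0\|^2+\sum_{t=1}^k\rho^t\|\delta e_t\|^2+\sum_{t=0}^k\rho^t\|\delta r_t\|^2\Big).\tag{9}$$

*Proof. Step 1: the quadratic form.* The derivative in Lemma 5 in the direction $\mathbf I$ is at least $\mathbf Z^\top\mathbf Z\succeq\mathbf I$. Hence, for a small $\eta>0$, the solutions $\boldsymbol\Pi^\pm=\mathbf P(\mathbf M^\pm\pm\eta\mathbf I)$ exist and satisfy
$$\boldsymbol\Pi^-+\eta\mathbf I\preceq\mathbf P^-\preceq\mathbf P^+\preceq\boldsymbol\Pi^+-\eta\mathbf I.\tag{10}$$
Let $\mathbf K^\pm$ be the gains associated with $\boldsymbol\Pi^\pm$. For $x,p\in L^2(\Omega)$, define
$$\Psi(x,p)=\min_{a+b=x}\big\{\langle p,a-b\rangle-\boldsymbol\Pi^-[a]+\boldsymbol\Pi^+[b]\big\}.$$
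By (10), the objective is strongly convex on the constraint set. Its minimizer is determined by
$$x=a+b,\qquad p=\boldsymbol\Pi^-a+\boldsymbol\Pi^+b .$$
Thus $\Psi$ is a bounded quadratic form. The minimizer is $\mathcal F_t$-measurable when $(x,p)$ is, and it satisfies $\|x\|^2+\|p\|^2\le C(\|a\|^2+\|b\|^2)$. Testing with $a=b=x/2$ also gives $\Psi(x,p)\le C\|x\|^2$.

Put $\Psi_t=\Psi(\delta x_t,\delta p_t)$ and $m_t=\|\delta x_t\|^2+\|\delta p_t\|^2$.

*Step 2: dissipation.* Let $t<k$, and let $(a,b)$ be the minimizer for $\Psi_t$. Split $\delta\zeta_t=\alpha+\beta$, where
$$\alpha=\big(a,\ \delta u_{1,t}-\mathbf K_1^+b,\ \mathbf K_2^-a\big),\qquad\beta=\big(b,\ \mathbf K_1^+b,\ \delta u_{2,t}-\mathbf K_2^-a\big).$$
In $\alpha$, player 2 plays optimally for the lower game. In $\beta$, player 1 plays optimally for the upper game. Therefore (7) gives
$$\begin{aligned}\boldsymbol\Pi^-[a]&\le\mathbf M^-[\alpha]-\eta\|\alpha\|^2+\gamma\boldsymbol\Pi^-[\mathbf F\alpha],\\ \boldsymbol\Pi^+[b]&\ge\mathbf M^+[\beta]+\eta\|\beta\|^2+\gamma\boldsymbol\Pi^+[\mathbf F\beta].\end{aligned}$$
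Since $\alpha$ and $\beta$ are $\mathcal F_t$-measurable, (5) and (3) give
$$\langle\delta p_t,a-b\rangle\ge\mathbf M^-[\alpha]-\mathbf M^+[\beta]+\gamma\langle\delta p_{t+1},\mathbf F\alpha-\mathbf F\beta\rangle+\langle\delta r_t,\alpha-\beta\rangle .$$
When these three inequalities are combined, the terms in $\mathbf M^\pm$ cancel. The pair $(\mathbf F\alpha,\mathbf F\beta)$ is a competitor in the minimum defining $\Psi(\mathbf F\delta\zeta_t,\delta p_{t+1})$. Hence
$$\Psi_t\ge\gamma\Psi(\mathbf F\delta\zeta_t,\delta p_{t+1})+\eta(\|\alpha\|^2+\|\beta\|^2)+\langle\delta r_t,\alpha-\beta\rangle.\tag{11}$$

At the terminal time, let $(a,b)$ be the minimizer for $\Psi_k$. Inequality (3) for $G$, together with (10), gives
$$\Psi_k\ge\eta(\|a\|^2+\|b\|^2)+\langle\delta r_k,a-b\rangle .$$

*Step 3: summation.* In (11) we have $\|\delta\zeta_t\|^2+m_t\le C(\|\alpha\|^2+\|\beta\|^2)$. By Young's inequality, there is $\sigma>0$ such that
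$$\begin{aligned}\Psi_t&\ge\gamma\Psi(\delta x_{t+1}-\delta e_{t+1},\delta p_{t+1})+\sigma(\|\delta\zeta_t\|^2+m_t)-C\|\delta r_t\|^2,\\ \Psi_k&\ge2\sigma m_k-C\|\delta r_k\|^2 .\end{aligned}$$
Since $\Psi$ is a bounded quadratic form, we can choose $\gamma_1\in(\gamma,1)$ so that, for $\rho\in[\gamma,\gamma_1]$,
$$\gamma\Psi(\delta x_{t+1}-\delta e_{t+1},\delta p_{t+1})\ge\rho(\Psi_{t+1}-\sigma m_{t+1})-C\|\delta e_{t+1}\|^2 .$$
The numbers $Y_t=\Psi_t-\sigma m_t$ therefore satisfy
$$Y_t\ge\rho Y_{t+1}+\sigma\|\delta\zeta_t\|^2-C(\|\delta e_{t+1}\|^2+\|\delta r_t\|^2).$$
Moreover $Y_0\le C\|\delta x_0\|^2$ and $Y_k\ge\sigma m_k-C\|\delta r_k\|^2$. Multiplying by $\rho^t$ and summing proves (9). ∎

**Corollary 7.** *Under Assumption 1, two solutions $(\zeta,p)\in\ell^2_\gamma$ of the equilibrium system with the same $x_0$ have the same $\zeta$.*

*Proof.* Apply (9) with $\rho=\gamma$ and $G=\mathbf P^+[\cdot]$. The right-hand side is $C\gamma^k\|\delta p_k-\mathbf P^+\delta x_k\|^2$, which tends to zero as $k\to\infty$. ∎

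We will also compare sequences with the *zero sequence*. Its residuals are $e_t=-\epsilon_t$, $r_t=-Dc(0)$ for $t<k$, and $r_k=-DG(0)$.

## 5. Closed-loop information structure

A feedback for player $j$ is a Borel function $\varphi_j$, used through $u_{j,t}=\varphi_j(x_t,\mathcal L(x_t))$. A pair of feedbacks is a *closed-loop saddle point* if the following holds for every $x_0$. The process $\zeta^*$ generated by the pair is admissible, and
$$J(\zeta')\le J(\zeta^*)\le J(\zeta'')$$
for every admissible $\zeta'$ in which player 1 uses $\varphi_1$ and every admissible $\zeta''$ in which player 2 uses $\varphi_2$. The deviating player need not use a feedback.

### 5.1. The one-step game

We call $h(x,u_1,u_2)$ *$\kappa$-convex-concave* if $h-\kappa\|u_1\|^2$ is convex in $u_1$ and $h+\kappa\|u_2\|^2$ is concave in $u_2$.

**Lemma 8.** *Let $h\in\mathcal S_L$ be $\kappa$-convex-concave, with $\kappa>0$.*

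*(i) For each $x\in H$, the function $h(x,\cdot,\cdot)$ has a unique saddle point $\Phi(x)=(\Phi_1(x),\Phi_2(x))$. The map $\Phi$ is $L/\kappa$-Lipschitz, satisfies $\|\Phi(0)\|\le\|Dh(0)\|/\kappa$, and has the form given by Lemma 3. The value $v(x)=h(x,\Phi(x))$ satisfies*
$$\begin{aligned}v(x)&\le h(x,u_1,\Phi_2(x))-\kappa\|u_1-\Phi_1(x)\|^2,\\ v(x)&\ge h(x,\Phi_1(x),u_2)+\kappa\|u_2-\Phi_2(x)\|^2,\end{aligned}\tag{12}$$
*and*
$$Dh(x,\Phi(x))=(Dv(x),0,0).\tag{13}$$

*(ii) If $h\in\mathcal S(\mathbf H^-,\mathbf H^+)$ with $\mathbf H^-_{11}\succ0$ and $\mathbf H^+_{22}\prec0$, then $v\in\mathcal S(S(\mathbf H^-),S(\mathbf H^+))$.*

*Proof.* (i) The map $u\mapsto(D_{u_1}h,-D_{u_2}h)$ is Lipschitz and $\kappa$-strongly monotone. It therefore has a unique zero, which is the saddle point. Strong monotonicity gives the two bounds on $\Phi$. By uniqueness, $\Phi$ commutes with invertible measure-preserving maps, so Lemma 3 applies and $v$ is law-invariant.

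Strong convexity and concavity give (12). Write $Dh(x,\Phi(x))=(p,0,0)$. Since $\Phi$ is Lipschitz, (2) gives $v(x+y)=v(x)+2\langle p,y\rangle+O(\|y\|^2)$. This is (13).

(ii) By (2),
$$\mathbf H^-[(y,w)]\le h(x+y,\Phi(x)+w)-v(x)-2\langle p,y\rangle\le\mathbf H^+[(y,w)].$$
Both $\mathbf H^\pm$ satisfy the sign conditions needed for (7). Taking $\inf_{w_1}\sup_{w_2}$ gives (2) for $v$, with bounds $S(\mathbf H^\pm)$. ∎

The Shapley operator is
$$TG(x)=\inf_{u_1\in H}\sup_{u_2\in H}h_G(x,u_1,u_2).$$

**Definition 9.** A *regular solution* of the game is a function $V$, lying in some $\mathcal S_L$, such that:

- (R1) $h_V$ is $\kappa$-convex-concave for some $\kappa>0$;
- (R2) $TV=V$;
- (R3) the saddle map $\Phi$ of $h_V$, used as a feedback, generates an admissible process from every $x_0\in H$.

Let $V$ be regular, let $\zeta$ be the process in (R3), and put $p_t=DV(x_t)$. By (4) and (13), $(\zeta,p)$ is a solution in $\ell^2_\gamma$ of the equilibrium system. Also $V(x_t)=c(\zeta_t)+\gamma V(x_{t+1})$, so $V(x_0)=J(\zeta)$.

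### 5.2. Value iteration

The utilities are unbounded and the dynamics may be unstable, so discounting alone does not make $T$ a contraction. We use Proposition 6 instead. Put $\theta=\gamma/\gamma_1\in(\gamma,1)$.

**Proposition 10.** *Under Assumption 1, $T$ maps $\mathcal V$ into itself. For $G,G'\in\mathcal V$ and $k\ge0$,*
$$|T^kG'-T^kG|_*\le C\theta^k(1+|G|_*+|G'|_*)^2\,|G'-G|_* .\tag{14}$$
*The operator $T$ has a unique fixed point $V\in\mathcal V$. It satisfies $|V|_*\le C$ and, for every $G\in\mathcal V$,*
$$|V-G|_*\le C(1+|G|_*+|TG|_*)^2\,|TG-G|_* .\tag{15}$$

*Proof.* Put $\mathbf H^\pm=\mathbf M^\pm+\gamma\mathbf F^\top\mathbf P^\pm\mathbf F$. Choose $\kappa>0$ with $\mathbf H^-_{11}\succeq\kappa\mathbf I$ and $\mathbf H^+_{22}\preceq-\kappa\mathbf I$. If $G\in\mathcal V$, then $h_G\in\mathcal S(\mathbf H^-,\mathbf H^+)$, so $h_G$ is $\kappa$-convex-concave. Since $S(\mathbf H^\pm)=\mathbf P^\pm$, Lemma 8 gives $TG\in\mathcal V$.

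Fix $k\ge1$ and $x_0\in H$. For $\lambda\in[0,1]$ let $G^\lambda=(1-\lambda)G+\lambda G'$. Define a trajectory $\zeta^\lambda$ by using, at time $t<k$, the saddle map of $h_{T^{k-1-t}G^\lambda}$. Put $p^\lambda_t=D(T^{k-t}G^\lambda)(x^\lambda_t)$. By (4) and (13), all residuals of this sequence vanish for the terminal function $G^\lambda$.

Comparing with the zero sequence in (9), with $\rho=\gamma_1$, gives
$$\gamma^k(1+\|x^\lambda_k\|^2)\le C\theta^k(1+|G|_*+|G'|_*)^2(1+\|x_0\|^2).\tag{16}$$

Regard $J_k^\lambda(u)=\sum_{t<k}\gamma^tc(\zeta_t)+\gamma^kG^\lambda(x_k)$ as a function of the adapted controls. Its gradient is Lipschitz. By (6) with $y_0=0$, the control $u^\lambda$ is a critical point. By telescoping,
$$g(\lambda):=T^kG^\lambda(x_0)=J_k^\lambda(u^\lambda).$$

For the terminal function $G^\lambda$, the only nonzero residual of the sequence indexed by $\lambda'$ is $r_k=(\lambda'-\lambda)(DG'-DG)(x^{\lambda'}_k)$. Hence (9) and (16) show that the two trajectories differ by $O(|\lambda'-\lambda|)$. Since $u^\lambda$ is critical,
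$$\begin{aligned}g(\lambda')&=J_k^\lambda(u^{\lambda'})+(\lambda'-\lambda)\gamma^k(G'-G)(x_k^{\lambda'})\\ &=g(\lambda)+(\lambda'-\lambda)\gamma^k(G'-G)(x_k^{\lambda})+O(|\lambda'-\lambda|^2).\end{aligned}$$
Thus $g$ is differentiable, with $|g'(\lambda)|\le\gamma^k(1+\|x^\lambda_k\|^2)|G'-G|_*$. Together with (16), this proves (14).

Taking $G'=TG$ in (14) and summing over $k$ shows that $T^kG$ converges to some $V\in\mathcal V$ satisfying (15). The case $k=1$ of (14) gives $TV=V$. Letting $k\to\infty$ in (14) gives uniqueness. For $G=\mathbf P^+[\cdot]$, Lemma 8 gives $|TG|_*\le C$, and then (15) gives $|V|_*\le C$. ∎

### 5.3. Sufficient condition

**Theorem 11.** *Let Assumption 1 hold. For every $c\in\mathcal S(\mathbf M^-,\mathbf M^+)$, the following statements hold in the mean-field model and in each $N$-agent model.*

*(i) The game has exactly one regular solution $V$. It lies in $\mathcal S(\mathbf P^-,\mathbf P^+)$, and $|T^kG-V|_*=O(\theta^k)$ for every $G$ in this sector.*

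*(ii) The saddle map of $h_V$ has the form $\Phi_j(x)=\varphi_j(x,\mathcal L(x))$, where $\varphi_j$ is Borel and $C$-Lipschitz in its first argument. From any $x_0\in L^2(\mathcal F_0)$ it generates an admissible process $\zeta^*$ with $J(\zeta^*)=V(x_0)$. The processes from two initial states satisfy*
$$\sum_{t\ge0}\gamma_1^t\|\delta\zeta^*_t\|^2\le C\|\delta x_0\|^2 .$$

*(iii) The pair $(\varphi_1,\varphi_2)$ is a closed-loop saddle point. More precisely, every admissible $\zeta$ satisfies*
$$\begin{aligned}J(\zeta)&\ge V(x_0)+\kappa\sum_{t\ge0}\gamma^t\|u_{1,t}-\Phi_1(x_t)\|^2&&\text{if player 2 uses }\varphi_2,\\ J(\zeta)&\le V(x_0)-\kappa\sum_{t\ge0}\gamma^t\|u_{2,t}-\Phi_2(x_t)\|^2&&\text{if player 1 uses }\varphi_1.\end{aligned}\tag{17}$$

*The constants $\kappa>0$, $\gamma_1\in(\gamma,1)$ and $\theta<1$ depend only on $\gamma,\mathbf F,\mathbf M^\pm$.*

*Proof.* Let $V$ be the fixed point in Proposition 10. It satisfies (R1) and (R2), and (14) gives the rate in (i). Lemmas 8 and 3 give the feedbacks.

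Along $\zeta^*$, put $p_t=DV(x^*_t)$. For $G=V$ and every horizon, all residuals vanish. Comparison with the zero sequence in (9) gives $\sum_t\gamma_1^t\|\zeta^*_t\|^2\le C(1+\|x_0\|^2)$. This proves admissibility, and in particular (R3). Comparing two such trajectories gives the estimate in (ii).

Suppose that player 2 uses $\varphi_2$ in an admissible process $\zeta$. By (12) and (4),
$$V(x_t)+\kappa\|u_{1,t}-\Phi_1(x_t)\|^2\le c(\zeta_t)+\gamma V(x_{t+1}).$$
Multiply by $\gamma^t$ and sum. Admissibility gives $\gamma^kV(x_k)\to0$, so the first line of (17) follows. The second line is proved in the same way. Both apply to $\zeta^*$, so $J(\zeta^*)=V(x_0)$.

Finally, let $V'$ be any regular solution. By the observation after Definition 9 and by Corollary 7, it generates the same process $\zeta^*$ from each $x_0\in H$. Hence $V'(x_0)=J(\zeta^*)=V(x_0)$. ∎

### 5.4. Necessary condition

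**Theorem 12.** *In the mean-field model, the following are equivalent.*

*(a) Assumption 1 holds.*

*(b) Every pair on the segment from $\mathbf M^-$ to $\mathbf M^+$ satisfies the Riccati condition.*

*(c) For every $c\in\mathcal S(\mathbf M^-,\mathbf M^+)$, the game has a regular solution.*

*Proof.* Theorem 11 gives (a)⇒(c). Under (b), Lemma 5 shows that $\mathbf P$ is nondecreasing along the segment, which gives (a).

For (c)⇒(b), let $\mathbf M$ lie on the segment and let $V$ be a regular solution for $c=\mathbf M[\cdot]$. Denote by $\zeta^X$ the process generated from $X\in H$. Then $\xi^X=\zeta^X-\zeta^0$ is a variation in $\ell^2_\gamma$ with initial state $X$. Apply (6) to $\zeta^X$ and to $\zeta^0$, with the variation $\xi^Y$. Subtracting and letting $k\to\infty$ gives
$$\langle DV(X)-DV(0),Y\rangle=\sum_{t\ge0}\gamma^t\langle\mathbf M\xi^X_t,\xi^Y_t\rangle .$$
The right-hand side is symmetric in $(X,Y)$. Hence $\Lambda X=DV(X)-DV(0)$ defines a linear symmetric operator, which is bounded because $DV$ is Lipschitz.

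By Lemma 3, $\Lambda X=\psi(X,\mathcal L(X))$ for some function $\psi$. Thus $\Lambda$ acts on constants by a symmetric matrix $\tilde P$. Now let $a\in\mathbb R^d$, and let $s$ be a centered random sign. The variables $as$ and $-as$ have the same law $\mu_a$, so linearity gives $\psi(-a,\mu_a)=-\psi(a,\mu_a)$. Therefore $\Lambda(as)=(Pa)s$, for a symmetric matrix $P$ which does not depend on $s$. Since the Walsh functions form a basis of $L^2([0,1])$, we obtain $\Lambda=\mathbf P:=(P,\tilde P)$.

Up to affine terms, $V=\mathbf P[\cdot]$ and $h_V=\mathbf H[\cdot]$, with $\mathbf H=\mathbf M+\gamma\mathbf F^\top\mathbf P\mathbf F$. Now (R1) gives the sign conditions in (8), and (R2) gives $\mathbf P=S(\mathbf H)$. The state component of $\xi^X_t$ is $\mathbf A^tX$. By (R3), $\sum_t\gamma^t\|\mathbf A^tX\|^2<\infty$ for all $X$, so $\sqrt\gamma\mathbf A$ is stable. ∎

**Remark 13.** If $\mathbf M^-=\mathbf M^+=\mathbf M$ and $c=\mathbf M[\cdot]$, substitution in $TV=V$ gives
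$$V=\mathbf P[\cdot]+\frac{\gamma}{1-\gamma}\mathbf P[\epsilon_1],\qquad\Phi=\mathbf K .$$
These are the value and the saddle point of [1, §5.5]. By Theorem 12, a quadratic game has a regular solution exactly when the hypothesis of that result holds.

**Example 14.** Take $d=\ell_1=\ell_2=1$, $\gamma=\frac12$, $F=[2\ 1\ 1]$ and $\bar F=0$, with all pairs having equal components. The uncontrolled system is unstable, since $\gamma A^2=2$. Let
$$M^-=\operatorname{diag}(-\tfrac49,1,-4),\qquad M^+=\operatorname{diag}(\tfrac{16}9,1,-4).$$
Then (8) holds with $P^-=\frac43$ and $P^+=\frac{16}3$, and the closed-loop coefficients are $\frac43$ and $\frac23$. Theorem 11 therefore covers the Kuramoto-type utilities
$$c(\zeta)=\tfrac23\|x\|^2+\lambda\iint\cos(z-z')\,\mu(dz)\mu(dz')+\|u_1\|^2-4\|u_2\|^2,\qquad\mu=\mathcal L(x),$$
for $|\lambda|\le\frac{10}9$. Indeed, the second derivative of the double integral in a direction $y$ is bounded in absolute value by $2\operatorname{Var}(y)$. For $\lambda>\frac23$, the utility is not convex in the state.

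The order condition in Assumption 1 cannot be omitted. With the same dynamics, $M^-=\operatorname{diag}(0,1,-4)$ and $M^+=\operatorname{diag}(0,4,-1)$ both satisfy the Riccati condition. However, $P^-=\frac83$ and $P^+=-\frac83$. By Theorem 12, some game in this sector has no regular solution.

## 6. Connection between closed-loop and open-loop Nash equilibria

Put $\mathbf A_0=(A,A+\bar A)$, and suppose that $\sqrt\gamma\mathbf A_0$ is stable. This is weaker than the norm condition in [1, Assumption 1]. By Young's convolution inequality, every control pair $u\in\ell^2_\gamma$ then gives an admissible process, which depends affinely and continuously on $u$. An *open-loop saddle point* is a saddle point of $J$ as a function of $(u_1,u_2)\in\ell^2_\gamma$.

**Theorem 15.** *Let Assumption 1 hold, let $\sqrt\gamma\mathbf A_0$ be stable, and fix $x_0$.*

*(i) The control $u^*$ generated by $(\varphi_1,\varphi_2)$ is the only critical point of $J$. In particular, every open-loop saddle point equals $u^*$ almost surely.*

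*(ii) An open-loop saddle point exists for every $c$ in the sector if and only if all variations $\xi\in\ell^2_\gamma$ with $y_0=0$ satisfy*
$$\sum_t\gamma^t\mathbf M^-[\xi_t]\ge0\ \text{ when }w_2=0,\qquad\sum_t\gamma^t\mathbf M^+[\xi_t]\le0\ \text{ when }w_1=0.\tag{18}$$

*Proof.* (i) Given $u$, define
$$p_t=\sum_{s\ge0}(\gamma\mathbf A_0^\top)^s\,\mathbb E_t\,D_xc(\zeta_{t+s}).$$
Young's convolution inequality gives $p\in\ell^2_\gamma$. By construction, the state component of $r_t$ vanishes. By (6), the derivative of $J$ in a direction $w$ is
$$2\sum_t\gamma^t\langle Dc(\zeta_t),\xi_t\rangle=-2\sum_t\gamma^t\langle r_t,\xi_t\rangle,$$
where $\xi$ is the variation with $y_0=0$ and controls $w$. Thus every critical point solves the equilibrium system, and Corollary 7 identifies it with $u^*$. Conversely, (6) with $p_t=DV(x^*_t)$ shows that $u^*$ is critical.

(ii) By (2) and criticality,
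$$\sum_t\gamma^t\mathbf M^-[\xi_t]\le J(u^*+w)-J(u^*)\le\sum_t\gamma^t\mathbf M^+[\xi_t].$$
Hence (18) is sufficient. The lower bound is an equality for $c=\mathbf M^-[\cdot]$, and the upper bound is an equality for $c=\mathbf M^+[\cdot]$. Together with (i), this gives necessity. ∎

For quadratic utilities, (18) is the convexity-concavity condition of [1, §4.4]. The comparison in [1, §6] assumes that $\ell_1=\ell_2=d$ and that the state and input matrices are invertible. It concludes that the states agree in distribution. Part (i) needs no invertibility and identifies both controls.

## 7. Approximation of the $N$-agent game

In this section $V$, $\Phi$ and $h_V$ refer to the mean-field model, while $V^N$, $T_N$ and $h^N_G$ refer to the $N$-agent model. A configuration $z\in(\mathbb R^d)^N$ has empirical law $\mu_z$ and norm $\|z\|^2=\frac1N\sum_i|z^i|^2$. We assume that $\nu^1$ has a finite moment of some order $q>4$, and put, for $N\ge2$,
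$$\chi_N=\begin{cases}N^{-1/2},&d=1,\\ (\log N/N)^{1/2},&d=2,\\ N^{-2/(d+2)},&d\ge3.\end{cases}$$

### 7.1. A sampling estimate

We use the following case of [22, Theorem 1]. Let $\hat\mu_k$ be the empirical law of $k$ independent samples from $\mu$, and let $q>4$. Then $\mathbb EW_2^2(\hat\mu_k,\mu)$ is at most $C_{d,q}(\int|z|^q\,d\mu)^{2/q}$ times $k^{-1/2}$, $k^{-1/2}\log(1+k)$ or $k^{-2/d}$, according as $d<4$, $d=4$ or $d>4$. In each case the last factor is $O(k^{-s})$, where
$$s=\min\{1/2,\ 2/(d+1)\}.$$

**Lemma 16.** *Let $z\in(\mathbb R^d)^N$, $m_N=\frac1N\sum_i\delta_{z^i+\epsilon^i_1}$ and $m=\mu_z*\nu^1$. For every $f\in\mathcal S_L$ in the mean-field model,*
$$|\mathbb Ef(m_N)-f(m)|\le2L\,\mathbb EW_2^2(m_N,m)\le CL\chi_N(1+\|z\|^2).$$

*Proof.* By (2), any coupling $\pi$ of $m$ with a law $m'$ satisfies
$$\Big|f(m')-f(m)-2\int\partial f(a,m)\cdot(b-a)\,\pi(da,db)\Big|\le L\int|b-a|^2\,\pi(da,db).$$
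Choose measurably an optimal coupling $\pi$ of $m$ and $m_N$ [23, Corollary 5.22]. Apply the inequality to $\pi$ and take expectations. Apply it also to $\mathbb E\pi$, whose marginals are both $m$ because $\mathbb Em_N=m$. The linear terms are the same in the two cases, so subtraction gives the first bound.

For the second bound, first consider $k$ points $z^1,\dots,z^k$ in one unit cube, translated to the origin. Draw uniform indices $I_1,\dots,I_k$, independently of each other and of the noise. Let $\sigma$ be a permutation, depending only on these indices, which minimizes $\sum_l|z^{I_l}-z^{\sigma(l)}|^2$.

The empirical law of $(z^{\sigma(l)}+\epsilon^l_1)_l$ has the same distribution as that of $(z^l+\epsilon^l_1)_l$. Its distance to the empirical law of $(z^{I_l}+\epsilon^l_1)_l$ is at most $W_2(\frac1k\sum_l\delta_{z^{I_l}},\mu_z)$. The quoted estimate applies to the two i.i.d. samples $(z^{I_l})_l$ and $(z^{I_l}+\epsilon^l_1)_l$. By the triangle inequality, the mean squared sampling error for these $k$ points is at most $Ck^{-s}$.

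In general, let $N_j$ be the number of points in the cube $j+[0,1)^d$, for $j\in\mathbb Z^d$. Convexity of $W_2^2$ gives
$$\mathbb EW_2^2(m_N,m)\le\frac CN\sum_jN_j^{1-s},\qquad\text{while}\qquad\sum_jN_j(1+|j|)^2\le CN(1+\|z\|^2).$$
Use Hölder's inequality for $|j|\le R$, and $N_j^{1-s}\le N_j$ for $|j|>R$. This gives
$$\mathbb EW_2^2(m_N,m)\le C(1+\|z\|^2)\Big[N^{-s}\Big(\sum_{|j|\le R}(1+|j|)^{2-2/s}\Big)^s+R^{-2}\Big].$$
For $d\le2$, take $R=N$. The sum is $O(1)$ if $d=1$ and $O(\log N)$ if $d=2$. For $d\ge3$, we have $2-2/s=1-d$, so the sum is $O(R)$. The choice $R=N^{1/(d+2)}$ then gives the result. ∎

### 7.2. Rate of convergence

**Theorem 17.** *Let Assumption 1 hold, and let $\nu^1$ have a finite moment of order $q>4$.*

*(i) For all $N\ge2$ and $x\in(\mathbb R^d)^N$,*
$$|V^N(x)-V(\mu_x)|\le C\chi_N(1+\|x\|^2).$$

*(ii) The mean-field feedbacks, evaluated at the empirical law, generate an admissible $N$-agent process. For all sufficiently large $N$, every admissible $N$-agent process started at $x$ satisfies*
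$$\begin{aligned}J^N&\ge V(\mu_x)-C\chi_N(1+\|x\|^2)&&\text{if player 2 uses }\varphi_2,\\ J^N&\le V(\mu_x)+C\chi_N(1+\|x\|^2)&&\text{if player 1 uses }\varphi_1.\end{aligned}$$

*Proof.* (i) The restriction of $V$ to configurations belongs to the $N$-agent sector $\mathcal V$. Apply Lemma 16 with $z=\mathbf F\zeta$ to each translate $\mu\mapsto V(\mu*\delta_e)$, and integrate against $\nu^0(de)$. We obtain
$$|h^N_V(\zeta)-h_V(\zeta)|\le C\chi_N(1+\|\zeta\|^2).\tag{19}$$

If $x$ is a configuration, then so is $\Phi(x)=\varphi(x,\mu_x)$. Let $\hat u$ be the saddle point of $h^N_V(x,\cdot,\cdot)$. By Lemma 8, both $\hat u$ and $\Phi(x)$ have norm at most $C(1+\|x\|)$. By (12),
$$T_NV(x)\le h^N_V(x,\Phi_1(x),\hat u_2),\qquad h_V(x,\Phi_1(x),\hat u_2)\le V(x).$$
Together with (19) and the symmetric argument, this gives $|T_NV-V|_*\le C\chi_N$ on configurations. Now apply (15) in the $N$-agent model with $G=V$.

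(ii) Consider any adapted square-integrable $N$-agent process satisfying (1), and put $p_t=DV(x_t)$. For $G=V$ we have $e\equiv0$ and $r_k=0$. By (4) and (13), for $t<k$,
$$r_t=Dh_V(x_t,\Phi(x_t))-Dh^N_V(\zeta_t).$$
Since $DV$ is Lipschitz, (4) shows that both $Dh_V(\zeta)$ and $Dh^N_V(\zeta)$ are within distance $C$ of $Dc(\zeta)+\gamma\mathbf F^\top DV(\mathbf F\zeta)$. Hence $\|r_t\|\le C(1+\|u_t-\Phi(x_t)\|)$.

Compare with the zero sequence in (9), and let $k\to\infty$. This gives
$$\sum_t\gamma^t\|\zeta_t\|^2\le C(1+\|x\|^2+\Delta),\qquad\Delta:=\sum_t\gamma^t\|u_t-\Phi(x_t)\|^2 .$$
The case $\Delta=0$ proves the admissibility claim.

Suppose now that the process is admissible, so that $\Delta<\infty$, and that player 2 uses $\varphi_2$. Sum (12) as in the proof of Theorem 11, with the error (19) at each step. We get
$$J^N\ge V(\mu_x)+\kappa\Delta-C\chi_N(1+\|x\|^2+\Delta).$$
The first inequality follows as soon as $C\chi_N\le\kappa$. The second is symmetric. ∎

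### 7.3. Optimality of the rate

The constant in Theorem 17 is uniform over utilities in the sector with bounded $|c|_*$. In this uniform sense, the rate in part (i) cannot be improved.

**Proposition 18.** *For every $d$, there are dynamics, bounded noises, a sector satisfying Assumption 1, and a constant $C_0$ with the following property. For each sufficiently large $N$, there are a utility $c$ in the sector and a configuration $x$ such that $|c|_*\le C_0$ and*
$$|V^N(x)-V(\mu_x)|\ge C_0^{-1}\chi_N(1+\|x\|^2).$$

*Proof.* Take $\mathbf F\zeta=x$, $\nu^0=\delta_0$ and $\nu^1=\frac12(\delta_{e}+\delta_{-e})$, where $e$ is the first coordinate vector. The pairs $\mathbf M^\pm=\operatorname{diag}(\pm4\mathbf I,\mathbf I,-\mathbf I)$ satisfy Assumption 1, with $\mathbf P^\pm=\pm4\mathbf I/(1-\gamma)$.

*Step 1: a configuration with large sampling error.* Let $z$ have $N_j$ agents at the point $4j$, for $j\in\mathbb Z^d$. Choose the numbers as follows, and place all remaining agents at the origin.

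- If $d=1$, take $N_j=0$ for $j\ne0$.
- If $d=2$, take $N_j=\lfloor N/(|j|^4\log N)\rfloor$ for $0<|j|\le N^{1/5}$.
- If $d\ge3$, take $N_j=1$ for $0<|j|\le N^{1/(d+2)}$.

For large $N$ these choices use at most $N$ agents. They satisfy $\|z\|\le C$ and $\frac1N\sum_j\sqrt{N_j}\ge\chi_N/C$.

The measures $m_N$ and $m$ of Lemma 16 are supported on $\mathbb Z^d$. Hence $W_2^2(m_N,m)$ is at least their total variation distance. This distance equals $\frac1{2N}\sum_j|S_j|$, where $S_j$ is a sum of $N_j$ independent signs. Khintchine's inequality gives $\mathbb EW_2^2(m_N,m)\ge\chi_N/C$.

*Step 2: a function which detects this error.* On $L^2([0,1];\mathbb R^d)$, let $w(X)=W_2(\mathcal L(X),m)$. Following the regularization method of [24], define the law-invariant function
$$f(X)=\sup_Y\{w(Y)^2-2\|X-Y\|^2\}.$$
Since $w$ is $1$-Lipschitz, we have $w^2\le f\le2w^2$. Thus $f(m)=0$, $|f|_*\le C$ and $\mathbb Ef(m_N)\ge\chi_N/C$.

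The function $f+2\|\cdot\|^2$ is a locally bounded supremum of affine functions, so it is convex and continuous. Also
$$f(X)-2\|X\|^2=\sup_Y\big\{w(Y)^2-\|Y\|^2-\|Y-2X\|^2\big\}.$$
The function $w(Y)^2-\|Y\|^2=\inf_{Z\sim m}\{\|Z\|^2-2\langle Y,Z\rangle\}$ is concave. The expression in braces is therefore jointly concave, and its supremum over $Y$ is concave in $X$. Hence $f\in\mathcal S_2$.

*Step 3: the game.* Put
$$c(\zeta)=f(\mathcal L(x))-\gamma f(\mathcal L(x)*\nu^1)+\|u_1\|^2-\|u_2\|^2 .$$
This utility lies in the sector, satisfies $|c|_*\le C$, and has $V=f$. In this model $T_NG(x)=c(x,0,0)+\gamma G(x+\epsilon_1)$, so $T_N$ is $2$-Lipschitz for $|\cdot|_*$. Since $T_NV^N=V^N$,
$$\gamma\,\mathbb Ef(m_N)=T_Nf(z)-f(z)\le3\,|V^N-V|_*\,(1+\|z\|^2),$$
where the norm is taken over configurations. Thus $|V^N-V|_*\ge\chi_N/C$, which proves the claim. ∎

## 8. Conclusion

The Riccati condition of [1], checked for two quadratic utilities with ordered solutions, is necessary and sufficient for regular solvability of every game between them. It gives Lipschitz feedback saddle points, geometric convergence of value iteration, and an optimal worst-case rate for the $N$-agent values.

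The dynamics remain linear, deviations must be admissible as in [1], and closed-loop uniqueness is proved among regular solutions. Nonlinear dynamics and policy gradient methods for non-quadratic utilities are not treated here.

## References

1. R. Carmona, K. Hamidouche, M. Laurière, Z. Tan. Linear-quadratic zero-sum mean-field type games: optimality conditions and policy optimization. arXiv:2009.00578, 2020.
2. J. Sun, J. Yong, S. Zhang. Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon. *ESAIM Control Optim. Calc. Var.* 22, 2016.
3. X. Li, J. Shi, J. Yong. Mean-field linear-quadratic stochastic differential games in an infinite horizon. *ESAIM Control Optim. Calc. Var.* 27, 2021.
4. J. Sun. Two-person zero-sum stochastic linear-quadratic differential games. *SIAM J. Control Optim.* 59, 2021.
5. J. Sun, H. Wang, Z. Wu. Mean-field linear-quadratic stochastic differential games. *J. Differential Equations* 296, 2021.
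6. Y. Wang. An iterative computational framework for infinite-horizon mean-field linear-quadratic zero-sum stochastic differential games. arXiv:2606.08145, 2026.
7. A. Cosso, H. Pham. Zero-sum stochastic differential games of generalized McKean–Vlasov type. *J. Math. Pures Appl.* 129, 2019.
8. G. Lambrecht, M. Laurière. Discrete-time mean field type games: probabilistic setup. arXiv:2512.24313.
9. A. J. van der Schaft. $L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control. *IEEE Trans. Automat. Control* 37, 1992.
10. K. Kunisch, J. Schröder. Local regularity analysis for Hamilton–Jacobi–Isaacs equations arising from zero-sum two-player games. arXiv:2612.03915, 2026.
11. R. Goebel. Convexity in zero-sum differential games. *SIAM J. Control Optim.* 40, 2002.
12. J. Hajar, R. Ghane, B. Hassibi. Beyond quadratic costs: a Bregman divergence approach to $H_\infty$ control. arXiv:2505.00319, 2025.
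13. W. P. Heath, J. Carrasco, M. de la Sen. Second-order counterexamples to the discrete-time Kalman conjecture. *Automatica* 60, 2015.
14. S. Daudin, F. Delarue, J. Jackson. On the optimal rate for the convergence problem in mean field control. *J. Funct. Anal.* 287, 2024.
15. S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.
16. S. Peng, Z. Wu. Fully coupled forward-backward stochastic differential equations and applications to optimal control. *SIAM J. Control Optim.* 37, 1999.
17. C. Liverani, M. P. Wojtkowski. Ergodicity in Hamiltonian systems. *Dynamics Reported* 4, 1995.
18. P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31, 1993.
19. J. Ma, Z. Wu, D. Zhang, J. Zhang. On well-posedness of forward-backward SDEs: a unified approach. *Ann. Appl. Probab.* 25, 2015.
20. J.-B. Baillon, G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* 26, 1977.
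21. R. Carmona, F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I.* Springer, 2018.
22. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.
23. C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
24. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.
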